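# A Sharp Memory Law for Steeply Gated RNNs: Weight Tying Can Exponentiate the Mean Field Timescale

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field estimates of how long a random gated recurrent network remembers are usually obtained by resampling its weights at every step. We determine the memory time with tied weights, for steep update gates that have identical biases and open with small probability $p$. For the infinitely wide minimalRNN driven by random signs, the untied theory gives $\tau_0\approx 1/(2p)$. We prove that the true memory time is $\tau_0^{1/\nu+o(1)}$ when the input supplies a fixed fraction $\nu$ of the gate variance, and
$$\exp\Big((1+o(1))\,\frac{\tau_0}{e\log\tau_0}\Big)$$
when $\nu\ll p$. One sharp law covers these cases and those in between. If the state is stored at fixed precision, the lower bound also holds at every width $N\gg 1/p$, for arbitrary bounded inputs independent of the weights, and for a class of cells that includes the GRU. Finally, for step gates and $\nu=O(p)$ at infinite width, the trace of an input decays as $T^{-1+o(1)}$ over a range of delays $T$ exponentially beyond $\tau_0$. Gradient descent on a linear readout then solves a noise-padded recall task in $T^{2+o(1)}$ steps, where the untied network needs exponentially many.

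## 1. Introduction

Gated recurrent networks (Hochreiter & Schmidhuber, 1997; Cho et al., 2014) are much easier to train on long sequences than vanilla RNNs, and experiments attribute this to trainability more than to capacity (Collins et al., 2017). Chen, Pennington and Schoenholz (2018) proposed an explanation. They computed how long a randomly initialized network retains a signal in the presence of input noise, and showed that a gate can make this time long. Their calculation treats the recurrent weights as independent across steps. Their experiments with tied weights departed from it, but appeared to show the same qualitative behavior.

In this work we show that the untied approximation can miss the dominant mechanism of memory. With untied weights, a closed gate has a fresh chance to open at every step. With tied weights, the neurons whose gates are closed stay constant, and so does the field they exert on all the gates. That field keeps the same gates closed. Forgetting then requires a long cascade of rare fluctuations, each of which releases a few more neurons.

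Our first result, Theorem 1, gives the duration of this cascade in the infinitely wide minimalRNN with steep, rarely open gates. It includes the sharp constant in the exponent and covers the whole range of input strengths. When the input has a weak effect on the gates, the memory time is exponential in the untied prediction, up to a logarithm.

These times far exceed any realistic width, so an infinite-width calculation alone would leave their relevance in doubt. Theorem 2 shows that, with a fixed-precision state, the lower bound needs only that the number $pN$ of open gates diverge. It applies to the GRU as well. In this regime it supports the conjecture of Chen et al. that the benefits of gating extend to more complex cells.

Corollary 3 turns to learning. With step gates, a readout can be trained in polynomial time at delays where the untied theory predicts failure. All proofs are in the supplemental material.

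## 2. Related Work

Gilboa et al. (2019) extended the untied theory to LSTMs and GRUs. The infinite-width limit with tied weights over a fixed number of steps is known in great generality (Yang, 2019), by the Gaussian conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Our Lemma 1 is an instance of it and is not new. Seleznova (2026) showed that for linear recurrences such limits break down after about $\sqrt N$ steps, which is one reason to seek estimates that do not restrict time in terms of width.

Can et al. (2020) and Krishnamurthy et al. (2022) developed dynamical mean field theories of gated networks and found slow modes created by steep gates. The closest idea to ours is the *frozen stabilisation* of Can & Krishnamurthy (2025), in which frozen neurons act as a static bias on the rest of the network. They use it to explain manifolds of fixed points. We ask how long a frozen population survives in a network that is constantly driven. We know of no earlier determination of this time. Long memory can also be built in by giving neurons different biases (Tallec & Ollivier, 2018), whereas here all neurons are statistically identical.

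Mathematically, the network resembles a kinetically constrained model of a glass (Ritort & Sollich, 2003). Our law is analogous to the sharp thresholds of Holroyd (2003) and Hartarsky et al. (2023), although the proofs are unrelated. The mean field equation is a self-consistent version of the Gaussian persistence problem (Dembo & Mukherjee, 2017). To solve it we borrow the tree estimates of the generalized random energy model (Derrida, 1985; Bovier & Kurkova, 2004), and we prove the versions we need.

## 3. Theory

### 3.1 Vanilla RNN

Consider a vanilla RNN with an odd activation $\phi$ and no bias, at the fixed point of its variance. Let $\nu$ be the fraction of the pre-activation variance supplied by the input. Two runs with independent inputs have a cosine similarity $c^t$ that obeys the recursion of Chen et al. At infinite width this equal-time recursion is unchanged by weight tying (Yang, 2019; Alemohammad et al., 2021).

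For centered Gaussians of equal variance and correlation $c\ge0$, the Hermite expansion gives $\mathbb E\phi(z_1)\phi(z_2)\le c\,\mathbb E\phi(z_1)^2$. Hence $c^t\le(1-\nu)c^{t-1}$. The memory time is therefore $O(1/\nu)$, whether or not the weights are tied.

### 3.2 MinimalRNN

We study cells of the form
$$
e^t=Wh^{t-1}+Vx^t+\mu_b\mathbf 1,\qquad u^t=\sigma(e^t),\qquad h^t=u^t\odot h^{t-1}+(1-u^t)\odot \tilde h^t. \tag{1}
$$
Here $\sigma$ is the logistic function, and $W,V\in\mathbb R^{N\times N}$ have independent centered Gaussian entries of variances $\sigma_w^2/N$ and $\sigma_v^2/N$. The minimalRNN has $\tilde h^t=x^t$. In this subsection, the coordinates of $h^0$ and of the inputs are independent uniform signs.

Write $\bar\Phi$ for the standard normal tail and set
$$
\beta^2=\sigma_w^2+\sigma_v^2,\qquad \nu=\sigma_v^2/\beta^2,\qquad \theta=\mu_b/\beta,\qquad p=\bar\Phi(\theta).
$$
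Thus $\beta$ is the steepness of the gate, $\nu$ is the share of its variance due to the input, and $p$ is the probability that it opens. We also allow the *step gate* $u=1\{e\ge0\}$, which corresponds to $\beta=\infty$.

#### 3.2.1 Mean field theory

Let $H_0,X_1,X_2,\dots$ be independent uniform signs. Define recursively a centered Gaussian process $Z$, independent of them, and a state $H$ by
$$
\begin{aligned}
\mathbb E Z_sZ_t&=(1-\nu)\,Q(s-1,t-1)+\nu 1\{s=t\}, & Q(s,t)&=\mathbb E H_sH_t,\\
H_t&=U_tH_{t-1}+(1-U_t)X_t, & U_t&=\sigma(\beta(\theta-Z_t)).
\end{aligned}\tag{2}
$$

**Lemma 1.** *Fix the hyperparameters and $T$. As $N\to\infty$, the empirical law over $i$ of $(h_i^0,x_i^t,e_i^t,h_i^t)_{t\le T}$ converges weakly, in probability, to the law of $(H_0,X_t,\beta(\theta-Z_t),H_t)_{t\le T}$. For the step gate, read $e_i^t/\beta$ and $\theta-Z_t$ in the third slot. With untied weights the same holds, except that the $Z_t$ are independent across time.*

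We measure memory by the overlap with the initial state,
$$
m(t)=\lim_{N\to\infty}\frac{h^0\cdot h^t}{N}=\mathbb E\prod_{k=1}^tU_k .
$$
Chen et al. use the overlap of two runs with independent inputs. For runs started from the same state, that overlap is $\mathbb E\prod_k U_kU_k'$, which lies between $2m(t)-1$ and $m(t)$. Both notions therefore give the same memory time below. For a steep gate, their formula for the timescale is $\tau_0=-1/(2\log \mathbb EU)\sim1/(2p)$.

#### 3.2.2 The memory timescale

All asymptotics are along sequences of hyperparameters with
$$\theta\to\infty,\qquad \nu/p\to\kappa\in[0,\infty].$$
Put $\Lambda=1/(\theta^2p)$. For $\kappa<\infty$, let $y_*\ge e$ solve $y_*(\log y_*-1)=\kappa$, and define
$$
a_*=\frac{1+\log y_*}{2y_*},\qquad
a(y)=\begin{cases}\dfrac{(\log y)^2}{2(\kappa+y)},&1\le y\le y_*,\\[2mm] a_*-\dfrac1{2y},&y\ge y_*.\end{cases}
$$
The function $a$ is continuous and strictly increasing, from $0$ to $a_*$. With $\theta'=\bar\Phi^{-1}(\nu/2)$, set
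$$
L=\begin{cases}a_*\Lambda,&\kappa<\infty,\\[1mm] (\theta-\theta')^2/(2\nu),&\kappa=\infty.\end{cases}\tag{3}
$$

**Theorem 1 (memory law).** *Consider the infinitely wide minimalRNN with tied weights. Assume that the gate is the step gate, or that it is logistic with*
$$\nu\ge p^2\quad\text{and}\quad\beta\ge\theta^6(p+\nu)^{-4}.\tag{4}$$
*Then for every $\varepsilon>0$,*
$$m(\lfloor e^{(1-\varepsilon)L}\rfloor)\to1,\qquad m(\lceil e^{(1+\varepsilon)L}\rceil)\to0 .$$
*If $\kappa<\infty$, then also $1-m(\lfloor e^{a(y)\Lambda}\rfloor)\sim yp$ for every $y>1$. With untied weights, $m(t)=e^{-(1+o(1))pt}$ for $t\le e^{2L}$.*

Let $\tau$ be the first time at which $m$ falls below $1/2$. The theorem says that $\log\tau\sim L$, and in particular
$$
\tau=\tau_0^{1/\nu+o(1)}\quad(\nu\text{ fixed}),\qquad\qquad \log\tau\sim\frac{\tau_0}{e\log\tau_0}\quad(\nu\ll p).
$$
For fixed $\nu$, the untied theory gives the right exponent only when $\nu=1$, that is, when the gate ignores the state.

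The following heuristic explains the first branch of $a$. Suppose a fraction $yp$ of the neurons has been overwritten by time $t=e^{a\Lambda}$. The fluctuating part of a gate's normalized field then has variance $(\kappa+y)p$. Its largest value over $t$ steps is about $\sqrt{2a(\kappa+y)}/\theta$. Lowering the threshold by $w/\theta$ multiplies the opening probability by $e^w$, so self-consistency requires $\log y=\sqrt{2a(\kappa+y)}$. Beyond $y_*$, the newly released neurons change too slowly to supply $t$ independent trials. This produces the second branch, which diverges at $a_*$.

### 3.3 Finite width and other gated cells

Now let $h^0\in\{\pm1\}^N$ and $x^t\in[-1,1]^N$ be arbitrary. Let $\tilde h^t=F_t(h^{t-1})$ for arbitrary maps $F_t$ into $[-1,1]^N$. We require only that $h^0$, the inputs and the maps be independent of $(W,V)$. This includes the minimalRNN and the GRU, whose reset gate and candidate weights are part of $F_t$. After each update, round the state to the nearest point of $2^{-b}\mathbb Z^N$, where $b$ is any fixed number of bits.

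**Theorem 2 (retention at finite width).** *For such a cell, assume that $\beta/\theta\to\infty$ and $pN\to\infty$. For every $\varepsilon>0$, the fraction of neurons whose state changes at any time $t\le e^{(1-\varepsilon)L}$ tends to zero in probability.*

*If $\kappa<\infty$, $y>1$ and $a<a(y)$, then with probability tending to one, the fraction that changes by time $e^{a\Lambda}$ is at most $(y+o(1))p$.*

For example, take $\nu\ll p$ and $N=p^{-1-o(1)}$. The network then keeps almost all of its state for $\exp(N^{1-o(1)})$ steps.

The proof rests on an exact observation. Until a gate opens, its row of weights has no influence on the trajectory. That row therefore stays Gaussian, conditioned only on a known convex set, however long the network has run.

## 4. Trainability

Theorem 1 concerns the initial state. We next consider an input, in a version of the noise-padded task of Chen et al. Draw the weights, $h^0$ and a template $v\in\{\pm1\}^N$ once, with $h^0$ and $v$ uniform. Each example has a uniform label $Y=\pm1$. Its first input is $x^1=Yv$, followed by $T$ vectors of fresh random signs.

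We train a readout $w$ by gradient descent, from $w=0$ and with step size one, on the population loss
$$\ell(w)=\tfrac12\,\mathbb E\big(w\cdot h^{T+1}/\sqrt N-Y\big)^2 .$$
The initial loss is $1/2$.

**Corollary 3.** *Consider the minimalRNN with the step gate and $\kappa<\infty$, taking $N\to\infty$ first. Let $T=\lfloor e^{a\Lambda}\rfloor$ with $0<a<a_*$. With tied weights,*
$$r(T):=\lim_{N\to\infty}\frac{x^1\cdot h^{T+1}}{N}=T^{-1+o(1)},$$
*and the loss is $o(1)$ after $T^{2+o(1)}$ steps. With untied weights, reaching a loss below $1/4$ takes at least $e^{pT}/4$ steps.*

Since $\sum_t r(t)\le1$ and $r$ is nonincreasing, $1/T$ is the largest possible value of $r(T)$. The random network attains this exponent with no spread of biases.

## 5. Discussion

For steep, rarely open gates, weight tying changes the order of magnitude of the memory time. When $\nu$ is comparable to $p$, a vanilla RNN and an untied minimalRNN both forget in $O(1/p)$ steps. The tied minimalRNN needs $\exp(\Theta(1/(p\log(1/p))))$ steps. The effect requires both gating and tying.

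Several questions remain open. We prove forgetting only at infinite width, so Theorem 2 is a one-sided bound. Condition (4) is sufficient but probably not optimal, and our asymptotic results give no numerical guarantee at moderate $\theta$. The LSTM is not covered, because its gates read an output that can change while the cell state is frozen. Corollary 3 trains only the readout.

# Supplemental material

Intervals are intervals of integers, and their length is their number of elements. "Whp" means with probability tending to one. We use three standard facts.

- **Concentration.** If $g$ is standard Gaussian and $|z_t|^2\le s$ for all $t$, then $\max_t g\cdot z_t$ exceeds its mean by $x$ with probability at most $e^{-x^2/2s}$. The mean of the maximum of $n$ such terms is at most $\sqrt{2s\log n}$.
- **Slepian's inequality.** For a centered Gaussian vector with unit variances, increasing the correlations cannot increase $\mathbb P(\max>x)$.
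- **Uniform laws of large numbers.** These hold for Boolean combinations of boundedly many half-spaces in a fixed dimension, for uniformly bounded families that are continuous in a compact parameter, and for products of such families.

The normal hazard rate $-\bar\Phi'/\bar\Phi$ lies between $\max(x,1/2)$ and $x+1$ for $x\ge0$, and is at most $1$ for $x\le0$. Consequently
$$
\bar\Phi(\theta-w/\theta)\sim e^wp\quad(w\text{ bounded}),\qquad \bar\Phi(\theta-w)\ge pe^{\theta w/2}\quad(0\le w\le\theta).\tag{5}
$$
When $\kappa=\infty$, we also have
$$
\log\frac{\nu}{2p}\le(\theta+1)(\theta-\theta'),\qquad(1+\theta')(\theta-\theta')\to\infty .\tag{6}
$$
The second claim follows from the first if $\theta'\ge\theta/2$, and is immediate otherwise.

## A. The Mean Field Limit

Write
$$
e_i^t=\beta(\theta-g_i\cdot z^t),\qquad z^t=\frac{(\sqrt{1-\nu}\,h^{t-1},\ \sqrt\nu\,x^t)}{\sqrt N}\in\mathbb R^{2N},
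$$
where the $g_i$ are independent standard Gaussian vectors. Let $z^0=(h^0,0)/\sqrt N$, a unit vector.

**Proof of Lemma 1.** Condition on $h^0$ and the inputs. Apply Gram–Schmidt to $z^0,\dots,z^T$ to obtain orthonormal vectors $f_0,\dots,f_T$. In case of linear dependence, choose a new orthogonal direction by a fixed rule.

The vector $f_t$ is determined by the numbers $g_i\cdot f_s$ with $s<t$. Given those numbers, the $g_i\cdot f_t$ are independent standard normals. Hence the vectors $\hat g_i=(g_i\cdot f_t)_{t\le T}$ are independent standard Gaussians in $\mathbb R^{T+1}$, independent of $h^0$ and the inputs. Moreover
$$g_i\cdot z^t=\hat g_i\cdot\hat z^t,\tag{7}$$
where the random vectors $\hat z^t$ lie in the unit ball and have the same inner products as the $z^t$.

The trajectory of neuron $i$ is a fixed function of $(\hat g_i\cdot\hat z^t)_t$ and of its own signs. Apply the uniform law of large numbers over all values of $(\hat z^t)_t$. Up to $o(1)$, empirical averages through time $t$ equal their expectations under a Gaussian process with covariance $(z^j\cdot z^k)_{j,k\le t}$.

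These expectations are continuous in the covariance. For the step gate, this is because all variances equal one. Since
$$z^j\cdot z^k=(1-\nu)\,h^{j-1}\cdot h^{k-1}/N+\nu\, x^j\cdot x^k/N,$$
induction on $t$ gives (2).

For untied weights, place each $z^t$ in its own copy of $\mathbb R^{2N}$. The same proof treats two runs with shared weights, by interleaving their vectors $z^t$. $\square$

## B. Retention

We treat two settings together.

- **(R)** The rounded network of Theorem 2. Put $\Gamma=(b+3)\log2$.
- **(E)** The exact network of Theorem 1, with $N$ taken as large as needed for each choice of hyperparameters. Put $\bar T=\lceil e^{2L}\rceil$ and $\Gamma=\log(\bar T/p^2)$.

Let $\eta=\Gamma/\beta$, with $\eta=0$ for the step gate. In (E), we have $\Gamma\le C\theta^2/(p+\nu)$, so (4) gives
$$\eta\le C\theta^{-4}(p+\nu)^3.\tag{8}$$
In both settings, $\eta=o(1/\theta)$.

Say that neuron $i$ *opens* at time $t$ if $g_i\cdot z^t>\theta-\eta$. Otherwise its update has size at most $2e^{-\Gamma}$. In (R) this is rounded to zero. In (E) such updates total at most $2p^2$ up to time $\bar T$. So if $D$ distinct neurons open between two times, the squared distance between the two states is at most $4D+4p^4N$. The same bound holds within any subset of the neurons.

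### B.1 Gates that have not opened

Condition on $h^0$, the inputs and the maps $F_t$. Set $\zeta_i=g_i\cdot z^0$, and decompose $z^t=\alpha_tz^0+z^t_\perp$ orthogonally. For $\rho\le1$, call a state $h$ *near* if $|h-h^0|^2\le\rho N$. If $h^{t-1}$ is near, then
$$0\le\alpha_t\le1,\qquad|z_\perp^t|^2\le\nu+\rho.$$

Fix $\vartheta\ge0$ and $0<2\xi\le\gamma\le1$, and let $S=\{i:\zeta_i>\vartheta\}$. Call an interval $I\subset[1,T]$ *quiet* if $h^{t-1}$ is near for all $t\in I$ and
$$\mathbb P_g\Big(\max_{t\in I}g\cdot z^t_\perp>\theta-\eta-\vartheta\Big)\le\xi.$$
Here $g$ is a fresh Gaussian vector and the trajectory is held fixed.

**Lemma 4.** *Consider the event that at least $\gamma N$ neurons outside $S$ open during some quiet interval. In (E), its probability tends to zero as $N\to\infty$. In (R), its probability is at most*
$$T\,\mathcal N\,(2e\xi/\gamma)^{\gamma N},$$
*where $\mathcal N$ is the number of near states. If only intervals starting at time $1$ are considered, the factor $T\mathcal N$ can be omitted.*

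**Proof.** A neuron outside $S$ can open at a time $t$ in a quiet interval only if $g_i\cdot z_\perp^t>\theta-\eta-\vartheta$. In (E), the claim follows from (7) and the uniform law of large numbers for unions of $T$ half-spaces.

In (R), fix a time $s$ and a near state $h$. Consider the run restarted from $h^{s-1}=h$, with the same weights, inputs and maps. Let $\mathcal F_t$ be generated by all the $\zeta_i$, by the record of which neurons have opened at which times in $[s,t]$, and by the rows $g_i$ of those neurons. The other neurons have not moved. So $h^t$ and $z^{t+1}$ are $\mathcal F_t$-measurable.

By induction on $t$, given $\mathcal F_t$, the components orthogonal to $z^0$ of the unopened rows are independent. The $i$th has the standard Gaussian law $\mathbb G$ conditioned on
$$K_{i,t}=\{g:\ \alpha_r\zeta_i+g\cdot z_\perp^r\le\theta-\eta\ \text{ for }s\le r\le t\}.$$
Whether $[s,t+1]$ is quiet is determined by $\mathcal F_t$. We stop at the end of the longest quiet interval starting at $s$. Until then, $\mathbb G(K_{i,t})\ge1-\xi$ for $i\notin S$.

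For $i\notin S$, put
$$R_{i,t}=1\{i\text{ has not opened in }[s,t]\}/\mathbb G(K_{i,t}).$$
These stopped processes are martingales starting at one, and their increments are conditionally independent. With $\lambda=\gamma/(2\xi)\ge1$, the product
$$\prod_{i\notin S}\big(\lambda-(\lambda-1)R_{i,t}\big)$$
is therefore a martingale of mean one.

An opened neuron contributes the factor $\lambda$. An unopened one contributes at least $(1-\lambda\xi)/(1-\xi)\ge1-\gamma/2\ge e^{-\gamma}$. If $D$ is the number opened at the stopping time, we get $\mathbb E\lambda^D\le e^{\gamma N}$. Markov's inequality gives $\mathbb P(D\ge\gamma N)\le(2e\xi/\gamma)^{\gamma N}$.

Every quiet interval of the true run is a quiet initial interval of one restarted run. A union bound over $s$ and $h$ completes the proof. $\square$

**Proposition 5.** *In either setting, the following hold whp.*

1. *If $\kappa=\infty$ and $\varepsilon,\delta>0$, at most $\delta N$ neurons open by time $e^{(1-\varepsilon)L}$.*
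2. *If $\kappa<\infty$, $y>1$ and $a<a(y)$, at most $(y+o(1))pN$ neurons open by time $e^{a\Lambda}$.*

### B.2 Proof of part 1

We may assume $\delta\le\varepsilon/10<1/10$. Take
$$T=\lfloor e^{(1-\varepsilon)L}\rfloor,\qquad\vartheta=\bar\Phi^{-1}(\delta\nu),\qquad\rho=7\delta\nu,\qquad\gamma=\delta\nu/2.$$
The hazard bounds give $\vartheta-\theta'=O(1/(1+\theta'))$. By (6), $\theta-\eta-\vartheta\sim\theta-\theta'$. A union bound over times shows that any interval of near states is quiet for $\xi=e^{-\varepsilon L/4}$, because
$$T\exp\Big(-\frac{(\theta-\eta-\vartheta)^2}{2(1+7\delta)\nu}\Big)\le e^{-\varepsilon L/4}.$$
Since $\theta'^2\le2\log(1/\nu)$, (6) also gives $L\gg1/(\nu\log(e/\nu))\ge c\log(e/\nu)$. Thus $\xi/\gamma\to0$, while $\gamma N\to\infty$.

Whp, $|S|\le1.1\,\delta\nu N$ and the event of Lemma 4 fails for all intervals starting at $1$. If $h^0,\dots,h^{t-1}$ are near, then at most $1.6\,\delta\nu N$ neurons open by time $t$, so $h^t$ is near as well. Induction proves the claim. $\square$

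### B.3 Proof of part 2

Let $T=\lfloor e^{a\Lambda}\rfloor$, and fix $\varepsilon>0$ with $\varepsilon<\min(1,\log y)$ and $3\varepsilon<a(y)-a$. If $y\le y_*$, put $J=0$ and $y_0=y$. Otherwise choose a grid $y_*=y_0<\dots<y_J=y$ of mesh at most $\varepsilon/a_*$.

**Step 1: a good event.** Set
$$\vartheta_j=\theta-\eta-\frac{\log y_j}{\theta},\qquad S_j=\{i:\zeta_i>\vartheta_j\},\qquad\rho=5yp,\qquad\gamma=p\big(\theta^{-1}+(pN)^{-1/2}\big).$$
Then $\gamma=o(p)$. By (5), $|S_j|=(y_j+o(1))pN$ whp.

Define the width of an interval by $M(I)=\mathbb E_g\max_{t\in I}g\cdot z_\perp^t$. By concentration, an interval of near states with $\theta M(I)\le\log y_j-\varepsilon$ is quiet for $\vartheta_j$, with $\xi=e^{-c\Lambda}$.

In (R), a near state differs from $h^0$ in at most $4^b\rho N$ coordinates, so $\log\mathcal N=O(\theta^2pN)$. Both this and $\log T$ are $o(\Lambda\gamma N)$, and $\log(1/\gamma)=o(\Lambda)$. By Lemma 4, in either setting the following holds whp, for every $j$ and every $I\subset[1,T]$:

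> (G) If $h^{t-1}$ is near for all $t\in I$ and $\theta M(I)\le\log y_j-\varepsilon$, then fewer than $\gamma N$ neurons outside $S_j$ open during $I$.

The rest of the argument is deterministic.

**Step 2: the first wide interval.** Let $t_1$ be the first time with $\theta M([1,t_1])>\log y-\varepsilon$. By (G) and induction, for $t<t_1$ and $t\le T$, at most $|S_J|+\gamma N$ neurons have opened and $h^t$ is near. It therefore suffices to show that $t_1>T$.

Suppose that $t_1\le T$. Let $I_j\subset[1,t_1]$ be a shortest interval with $\theta M(I_j)>\log y_j-\varepsilon$. Write $n_j$ for its length and $A_j=(\log n_j)/\Lambda$. Then $2\le n_0\le\dots\le n_J$ and $A_J\le a$. Property (G) at level $j$ applies to every subinterval of $[1,t_1]$ shorter than $n_j$.

**Step 3: a bound on the width.** Fix $k\le J$. Split the $2N$ coordinates into bands. Band $0$ consists of $S_0$ and the input coordinates. Band $j$ is $S_j\setminus S_{j-1}$ for $1\le j\le k$. The remaining coordinates form band $k+1$.

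For $j\le k$, the restriction $z_j^t$ of $z^t$ to band $j$ satisfies
$$|z_j^t|^2\le(v_j+o(1))p,\qquad v_0=\kappa+y_0,\quad v_j=y_j-y_{j-1}.$$

For $1\le j\le k$, cut $I_k$ from the left into blocks whose length is the largest power of two below $n_{j-1}$. These partitions are nested, and the $j$th has at most $3n_k/n_{j-1}$ blocks. Let $t(j)$ be the first time in the level-$j$ block containing $t$. Put $t(0)=t$ and $t(k+1)=\min I_k$.

By (G) at level $j-1$, we have $|z_j^t-z_j^{t(j)}|^2\le4\gamma+4p^4=o(p)$ for $1\le j\le k+1$. Replacing each $z_j^t$ by $z_j^{t(j)}$ thus changes the expected maximum of $g\cdot z^t$ by $o(\sqrt{p\log T})=o(1/\theta)$. After this replacement, band $k+1$ does not depend on $t$ and contributes nothing to the expectation. Also $M(I_k)\le\mathbb E\max_{t\in I_k}g\cdot z^t$, by Jensen's inequality.

Write $g\cdot z_j^{t(j)}=|z_j^{t(j)}|\,G_{j,t(j)}$. These are standard normals, independent across bands. For any $0<\lambda_0\le\dots\le\lambda_k$, the identity $\theta^2p\Lambda=1$ gives
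$$\theta\,g\cdot z_j^{t(j)}\le\frac{v_j+o(1)}{2\lambda_j}+\frac{\lambda_jG_{j,t(j)}^2}{2\Lambda}.$$
With $\lambda_{-1}=0$, summation by parts gives
$$\sum_j\lambda_j\frac{G_{j,t(j)}^2}{2}=\sum_i(\lambda_i-\lambda_{i-1})\chi_{i,t},\qquad\chi_{i,t}=\frac12\sum_{j=i}^kG^2_{j,t(j)}.$$
The variable $\chi_{i,t}$ depends on $t$ only through $t(i)$. It satisfies $\mathbb Ee^{s\chi_{i,t}}\le(1-s)^{-(J+1)/2}$. Taking $s=1-1/\theta$, the expected maximum of $n\le3T$ such variables is at most $\log n+o(\Lambda)$.

Hence $\mathbb E\max_t\chi_{i,t}/\Lambda$ is at most $A_k+o(1)$ for $i=0$, and at most $A_k-A_{i-1}+o(1)$ for $i\ge1$. Altogether,
$$
\log y_k-\varepsilon\le\sum_{j=0}^k\frac{v_j}{2\lambda_j}+\lambda_kA_k-\sum_{i=1}^k(\lambda_i-\lambda_{i-1})A_{i-1}+o(1).\tag{9}
$$

**Step 4: solving the inequality.** If $J=0$, choose $\lambda_0=(\kappa+y)/\log y$. Then (9) gives $A_0\ge a(y)-\varepsilon-o(1)>a$, a contradiction.

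Otherwise choose $\lambda_j=y_j$. Since $(\kappa+y_*)/y_*=\log y_*$, the first sum in (9) is at most $\frac12\log y_k$. Therefore
$$y_kA_k-\sum_{i=1}^k(y_i-y_{i-1})A_{i-1}\ge\tfrac12\log y_k-2\varepsilon .$$
A direct calculation shows that
$$y_ka(y_k)-\int_{y_*}^{y_k}a(w)\,dw=\tfrac12\log y_k.$$
Replacing this integral by its left Riemann sum costs at most $\varepsilon$. So the differences $\Delta_k=a(y_k)-A_k$ satisfy
$$y_k\Delta_k\le\sum_{i=1}^k(y_i-y_{i-1})\Delta_{i-1}+3\varepsilon .$$
By induction, $\Delta_k\le3\varepsilon/y_*$ for all $k$. Thus $A_J\ge a(y)-3\varepsilon>a$, again a contradiction. $\square$

Proposition 5 in setting (R) proves Theorem 2, since $a(y)\to a_*$. In setting (E), Lemma 1 identifies the limiting fraction of opened neurons with $\mathbb P(\max_{k\le t}Z_k>\theta-\eta)$. For $t\le\bar T$,
$$1-m(t)\le\mathbb P\big(\max_{k\le t}Z_k>\theta-\eta\big)+p^2.$$
This proves all the lower bounds on $m$ in the tied case of Theorem 1.

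## C. Forgetting

We now work with the process (2), under the assumptions of Theorem 1. The quantities $\bar T,\Gamma,\eta$ are those of setting (E).

### C.1 Partial openings are rare

**Lemma 6.** *For $t\le\bar T$, we have $1-Q(t,t)\le\omega:=C\theta^{-3}(p+\nu)$. This also holds with untied weights.*

**Proof.** For the step gate, $Q(t,t)=1$. For the logistic gate, let $r$ be the last time up to $t$ with $Z_r>\theta-\eta$. If there is no such time, or if $Z_r>\theta+\eta$, then $H_t$ is within $2p^2$ of $\pm1$. It remains to bound the probability that $Z_r\le\theta+\eta$.

The process $Z$ contains an independent white component of variance $\nu$. Fix a candidate value $j$ of $r$, and condition on everything except the white component at time $j$. The event that $Z_k\le\theta-\eta$ for $j<k\le t$ is then determined. For some $x$,
$$\mathbb P(Z_j>\theta-\eta)=\bar\Phi(x),\qquad\mathbb P(\theta-\eta<Z_j\le\theta+\eta)=\bar\Phi(x)-\bar\Phi(x+2\eta/\sqrt\nu).$$
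If $x>\sqrt{2\Gamma}$, the second probability is at most $e^{-\Gamma}$. Otherwise the hazard bound shows that it is at most $C\eta\sqrt{\Gamma/\nu}\;\bar\Phi(x)$.

The events $\{r=j\}$ are disjoint, so summing over $j$ gives the bound $C\eta\sqrt{\Gamma/\nu}+p^2$. By (8) and $\sqrt\nu\ge(p+\nu)/2$, this is at most $C\theta^{-3}(p+\nu)$. $\square$

Hence $\operatorname{Var}Z_t\in[1-\omega,1]$, and $\theta^2\omega\to0$. By (5), $\mathbb E(1-U_t)\sim p$. With untied weights the gates are independent, which proves the last assertion of Theorem 1.

### C.2 A comparison inequality

For $n\le\bar T$, define the nondecreasing function
$$D(n)=\min_{I\subset[1,\bar T],\ |I|=n}\mathbb P\big(\max_{t\in I}Z_t>\theta+\eta\big).$$
We have $D(1)\ge(1-o(1))p$. For $s<t\le \bar T$,
$$Q(s,t)=\mathbb E\Big[H_s^2\prod_{k=s+1}^tU_k\Big]\le1-D(t-s)+p^2.\tag{10}$$
In particular, $m(t)\le1-D(t)+p^2$, so it suffices to bound $D$ from below.

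Combine (2), (10) and Lemma 6, noting that $\omega=o(p+\nu)$. Uniformly over distinct $s,t\le\bar T$,
$$1-\operatorname{corr}(Z_s,Z_t)\ge(1-o(1))\big[\nu+(1-\nu)D(|t-s|)\big].\tag{11}$$
Put $\theta_+=(\theta+\eta)/\sqrt{1-\omega}=\theta+o(1/\theta)$. Let $\Xi$ be any centered, unit-variance Gaussian process on a subset of $[1,n]$ for which $1-\operatorname{corr}(\Xi_s,\Xi_t)$ is at most the right side of (11). Slepian's inequality gives
$$D(n)\ge\mathbb P(\max\Xi>\theta_+).\tag{12}$$
For instance, suppose $\delta$ is at most the right side of (11) at lag $n$, and $nk\le\bar T$. Using $k$ times spaced $n$ apart, and independent standard normals $G,G_1,\dots,G_k$, we get
$$D(nk)\ge\mathbb P\Big(\sqrt{1-\delta}\,G+\sqrt\delta\max_{i\le k}G_i>\theta_+\Big).\tag{13}$$

**Lemma 7 (runaway).** *Suppose $D(n)\ge Kp$ with $K\ge2$. Then $D(n')\ge1-o(1)$ for some $n'$ with*
$$\log n'\le\log n+C\Lambda\frac{(\log K)^2}{K}+C\theta^4,$$
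*provided the right side is at most $\log\bar T$. The constant $C$ is absolute.*

**Proof.** Suppose first that $Kp\le\theta^{-2}$. Take $\delta=Kp/2$ and $x=(2/\theta)\log(10K)$. Then $x\le\theta$ for large $\theta$.

With $k=\lceil1/\bar\Phi(x/\sqrt\delta)\rceil$, we have $\sqrt\delta\max_iG_i\ge x$ with probability at least $1/2$. Also $(\theta_+-x)/\sqrt{1-\delta}\le\theta-x+1/\theta$. By (13) and (5),
$$D(nk)\ge\tfrac12\cdot10Kp\,e^{-1/2}\ge2Kp,\qquad\log k\le C\big(1+\Lambda(\log K)^2/K\big).$$
Repeat this doubling until $Kp>\theta^{-2}$. It takes $O(\theta^2)$ rounds, and the costs sum to at most $C\Lambda(\log K)^2/K+C\theta^2$.

Finally apply (13) with $\delta=\theta^{-2}/2$ and $k=\lceil e^{8\theta^4}\rceil$. Then $\sqrt\delta\max_iG_i\ge2\theta$ whp, so the probability in (13) tends to one. $\square$

### C.3 The case $\kappa=\infty$

Let $\varepsilon$ be small and $n=\lceil e^{(1+\varepsilon)^2L}\rceil$. Apply (13) at lag one with $\delta=(1-o(1))\nu$. Since $\max_{i\le n}G_i\sim\sqrt{2\log n}$ in probability,
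$$D(n)\ge(1-o(1))\,\mathbb P\Big(\sqrt{1-\delta}\,G>\theta'-\tfrac\varepsilon2(\theta-\theta')\Big).$$
Passing to subsequences, we may assume that $\theta'/\theta\to0$ or that $\theta'\ge c\theta$. In the first case, $D(n)\to1$.

In the second case, $\nu\le e^{-c^2\theta^2/2}$, so the factor $\sqrt{1-\delta}$ shifts the threshold by only $o(1/\theta)$. By (6) and the hazard bound, $D(n)/\nu\to\infty$.

Apply Lemma 7 with $K=K'\nu/p$, where $K'$ is a large constant. By (6), $\log K\le2\theta(\theta-\theta')$ eventually. Hence $\Lambda(\log K)^2/K\le8L/K'$. Moreover $\theta^4=o(L)$. So $D$ reaches $1-o(1)$ by time
$$\exp\big(((1+\varepsilon)^2+C/K'+o(1))L\big).$$
Since $\varepsilon$ and $K'$ are arbitrary and $m$ is nonincreasing, this proves Theorem 1 for $\kappa=\infty$.

### C.4 The case $\kappa<\infty$

For $y>1$, let $n(y)$ be the least $n\le\bar T$ with $D(n)\ge yp$, or $\bar T$ if there is none. We claim that
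$$\limsup\frac{\log n(y)}{\Lambda}\le a(y).\tag{14}$$
Since $a(y)<2a_*$, this implies that $D(n(y))\ge yp$. Together with Proposition 5 and the continuity and strict monotonicity of $a$, it gives $1-m(\lfloor e^{a(y)\Lambda}\rfloor)\sim yp$. Lemma 7, with $K=y$ large, then gives forgetting by time $e^{(1+\varepsilon)L}$. So (14) completes the proof of Theorem 1.

**Step 1: a point of maximal delay.** Suppose (14) fails. Along a subsequence, $\log n(y)/\Lambda$ then has a limit greater than $(1+\varepsilon)a(y)$, for some $\varepsilon>0$. Choose a uniform grid $1=y_0<\dots<y_J=y$ whose mesh $\Delta$ satisfies
$$\sqrt{1+\varepsilon/4}\,(1-2\Delta)>1.$$
Put $n_0=1$ and $n_j=n(y_j)$. Pass to a further subsequence on which $(\log n_j)/\Lambda\to A_j\le2a_*$ for all $j$.

Let $k$ maximize $A_j-(1+\varepsilon)a(y_j)$. The maximum is positive, so $k\ge1$. For $j<k$, maximality gives
$$B_j:=A_k-(1+\varepsilon/2)\big(a(y_k)-a(y_j)\big)>A_j.$$
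In particular $A_j<A_k$, so $n_j<\bar T$ and $D(n_j)\ge(1-o(1))y_jp$. We will show that $D(n_k-1)>y_kp$, which contradicts the definition of $n_k$.

**Step 2: a tree of times.** Let $\ell_j=\lceil e^{B_j\Lambda}\rceil$ for $j<k$, and $\ell_k=n_k$. Put $d_j=\lfloor\ell_{j+1}/(4\ell_j)\rfloor$. Then
$$\frac{\log d_j}{\Lambda}\to(1+\varepsilon/2)\big(a(y_{j+1})-a(y_j)\big)>0 .$$
Consider the times $t=1+\sum_{j<k}i_j\ell_j$ with digits $0\le i_j<d_j$. They lie in $[1,n_k-1]$. If the highest digit at which two of them differ is $j$, their distance is at least $\ell_j/2\ge n_j$. By (11), one minus their correlation is at least $(\kappa+y_j)p'$, for a common $p'=(1-o(1))p$.

Let $v_0=\kappa+1$ and $v_j=\Delta$ for $j\ge1$, so that $\sum_{i\le j}v_i=\kappa+y_j$. Attach an independent standard normal to each string $(i_j,\dots,i_{k-1})$, and take one more, $G$. Then (12) applies to
$$\Xi_t=\sqrt{1-(\kappa+y_{k-1})p'}\;G+\sqrt{p'}\sum_{j<k}\sqrt{v_j}\,G_{(i_j,\dots,i_{k-1})}.$$

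**Step 3: a high leaf.** Let $\hat y=\min(y_k,y_*)$. On $[-\kappa,y_k]$, define
$$s(w)=\frac{\log\hat y}{\kappa+\hat y}\quad(w\le\hat y),\qquad s(w)=\frac1w\quad(w>\hat y).$$
This function is nonincreasing and bounded by $\log y_k$. Direct integration gives
$$
\int_{-\kappa}^{y_k}s=\log y_k,\qquad\int_{-\kappa}^{y_k}\frac{s^2}2=a(y_k),\qquad\int_{-\kappa}^{w}\frac{s^2}2\ge a(w)\quad(1\le w\le y_k).
$$
The last inequality holds because $\log w/(\kappa+w)$ increases on $[1,y_*]$.

Set $s_j=\sqrt{1+\varepsilon/4}\;s(y_{j+1})$. Comparing sums with these integrals, we find for every $0\le i<k$ that
$$\sum_{j=i}^{k-1}\frac{v_js_j^2}2\le(1+\varepsilon/4)\big(a(y_k)-a(y_i)\big)<\lim\sum_{j=i}^{k-1}\frac{\log d_j}{\Lambda}.\tag{15}$$
The same comparison gives, for some $c>0$,
$$\sum_{j<k}v_js_j\ge\sqrt{1+\varepsilon/4}\,(1-2\Delta)\log y_k=(1+2c)\log y_k .$$

Call a string $(i_j,\dots,i_{k-1})$ *good* if $G_{(i_l,\dots,i_{k-1})}\ge s_l\sqrt{v_l\Lambda}$ for every $l\ge j$. Let $N_j$ count the good strings that start at digit $j$. By (15), $\mathbb EN_j\to\infty$ for every $j$. Grouping pairs of full strings by their longest common suffix gives
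$$\frac{\mathbb EN_0^2}{(\mathbb EN_0)^2}\le1+\sum_{j<k}\frac1{\mathbb EN_j}\to1.$$
So a good full string exists whp, independently of $G$. At the corresponding time, the second term of $\Xi_t$ is at least
$$\sqrt{p'\Lambda}\sum_jv_js_j\ge\frac{(1+c)\log y_k}{\theta}.$$
By (12) and (5),
$$D(n_k-1)\ge(1-o(1))\,y_k^{1+c}\,p>y_kp.$$
This contradiction proves (14), and with it Theorem 1. $\square$

## D. Proof of Corollary 3

**The memory curve.** For the step gate, $H_t^2=1$ and $Q(s,t)=\mathbb P(Z_k\le\theta\text{ for }s<k\le t)$. Induction on the lag in (2) shows that $Z$ is stationary. Hence
$$r(T)=\mathbb P(Z_1>\theta,\ Z_2,\dots,Z_{T+1}\le\theta)=m(T)-m(T+1).$$
This is nonincreasing in $T$ and sums to at most one, so $r(T)\le1/T$.

For small $\varepsilon>0$, let $T'=\lfloor e^{(1+\varepsilon)a\Lambda}\rfloor$. The profile in Theorem 1 gives
$$T'\,r(T)\ge m(T)-m(T')\ge c_\varepsilon\,p.$$
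Since $p=T^{-o(1)}$ and $\varepsilon$ is arbitrary, $r(T)=T^{-1+o(1)}$.

**Tied weights.** Let $\varphi=h^{T+1}/\sqrt N$, a unit vector. The loss is convex, with Hessian $\Sigma=\mathbb E\varphi\varphi^\top\preceq I$. The standard bound for gradient descent gives, for any $w_*$,
$$\ell(w_k)\le\ell(w_*)+\frac{|w_*|^2}{2k}.$$
Take $w_*=v/(r(T)\sqrt N)$. By Lemma 1, $w_*\cdot\varphi-Y\to0$ in probability, and this difference is bounded. So $\ell(w_*)\to0$ in probability as $N\to\infty$. The limiting loss after $k$ steps is at most $1/(2k\,r(T)^2)$. This is $o(1)$ for $k=\lceil\theta/r(T)^2\rceil=T^{2+o(1)}$.

**Untied weights.** Put $q=\mathbb E[Y\varphi]$. Then $w_k=\sum_{j<k}(I-\Sigma)^jq$, so $|w_k|\le k|q|$ and
$$\ell(w_k)\ge\tfrac12-k|q|^2.$$
For two independent examples, $|q|^2=\mathbb E[YY'\varphi\cdot\varphi']$. Apply Lemma 1 to the two runs, conditionally on the labels. Their inputs after time one are centered and independent, and so contribute nothing to the limiting overlap. That overlap is therefore at most
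$$\mathbb E\prod_{t=2}^{T+1}U_t=(1-p)^T$$
in absolute value. A limiting loss below $1/4$ requires $k\ge e^{pT}/4$. $\square$
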